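# The Exact Price of Exponential Reliability in Contextual Stochastic Programs with Expected-Value Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data-driven policy for a contextual expected-value-constrained program should fail only with a probability that is exponentially small in the dataset size $n$. We determine the limiting cost of such a guarantee, for bounded constraint functions that are Lipschitz in the decision and for violations averaged over the features. Suppose that the average violation may exceed $\delta$ with probability at most $e^{-nr}$, and that the model for the conditional expectations has $e^{nh}$ members. We introduce a robust problem in which an adversary adds an omitted feature carrying $h$ nats of information, and then moves the joint distribution by $r$ in Kullback–Leibler divergence. One method attains the value of this problem whenever it is strictly feasible. We prove matching lower bounds in three settings. Two concern asymptotic guarantees: fixed atomless features ($h=0$), and selection among $e^{nh}$ candidate features. The third ($h=\infty$) concerns Lipschitz models with a large enough constant, unrestricted feature distributions, and at least $5\log_2 n$ irrelevant features.

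**Keywords:** Expected-value constraints, Contextual optimization, Distributionally robust optimization, Large deviations

## 1 Introduction

Many requirements in stochastic programming, such as return targets, risk limits, and integrated chance constraints, are bounds on expected values. When features are observed before the decision is made, these bounds should hold conditionally on the features [3, 15]. The conditional distribution must then be learned from data. A decision maker can protect against the resulting error by acting conservatively, and would like to know how much conservatism is necessary.

Without features, this question is well understood. Sample average approximation with a tightened target is feasible except with exponentially small probability [18]. Van Parys, Mohajerin Esfahani, and Kuhn [17] proved that the least conservative cost estimate with a prescribed exponential guarantee is the worst case over a Kullback–Leibler (KL) ball. Their principle was extended in [16] to parametric processes that admit a large deviation principle.

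With features, Rahimian and Pagnoncelli [13] studied contextual expected-value-constrained programming (ECP) using $k_n$ nearest neighbors (kNN). Under Lipschitz and density assumptions, they obtained feasibility for all feature values at once. Their dataset size is exponential in the number of features, and their experiments show that irrelevant features slow convergence. Their failure probability is exponential in $k_n=o(n)$ rather than in $n$ (see Remark 1). For the averaged error of kNN, bounds that are exponential in $n$ are known, with an exponent that deteriorates with the dimension [5]. Robust contextual formulations appear in [4, 9, 20, 21]; among these, [4] uses a KL ball and gives exponential guarantees on bootstrap data. To our knowledge, the least cost compatible with an exponential conditional guarantee has not been identified.

Our first contribution is a formula for this cost. It involves the reliability exponent $r$ and the complexity per data point $h$ of the model. The exponent acts as a KL radius, as in [17]. The complexity acts as an *omitted feature* that carries $h$ nats of information about the uncertainty. Under strict feasibility, we give a method that attains the resulting value, with a guarantee that is valid for every $n$. We need no convexity and no lower bound on the feature density. Unlike [13], we assume bounded constraint functions and average the violation over the features.

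Our second contribution is a set of matching lower bounds, which apply to all methods and to each true distribution separately. For fixed atomless features and an asymptotic guarantee, we obtain a contextual counterpart of [17]. When one of $e^{nh}$ candidate features might be relevant, we obtain the exact price of not knowing that all of them are irrelevant. For Lipschitz models with a large enough constant and no density bound, we show that $5\log_2 n$ irrelevant features remove the entire benefit of smoothness. For convex programs with violation measured by the shortfall, the best one can then do is to impose a robust integrated chance constraint.

Several of our tools come from elsewhere. The geometric-mean dual of a KL ball appears in [8, 17]. The covering argument and the dual of an information constraint belong to rate-distortion theory [2, 11], and mutual information bounds selection bias in [14]. The resampling argument for Theorem 3 follows Barber [1], who found the optimal length of distribution-free confidence intervals in binary regression; see also [12]. Robustness to latent subpopulations is adopted as a modeling goal in [6], whereas here it is forced by the guarantee.

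Section 2 introduces the robust problem and its data-driven approximation. Section 3 states and proves the results. Section 4 works through a portfolio example, and Section 5 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, and $\Delta(\mathcal W)$ for the probability vectors on a finite set $\mathcal W$. The KL divergence is $\mathrm{KL}(\cdot\|\cdot)$, and $I_{P'}(W;Y\mid X)$ is the conditional mutual information under $P'$. Logarithms are natural unless a base is shown. All maps are assumed Borel.

## 2 Contextual ECP with a Reliability Requirement

Let $P$ be the law of a feature vector $X\in[0,1]^{d_x}$ and a random vector $Y$ in a Borel set $\mathcal Y\subseteq\mathbb R^{d_y}$. Let $\mu$ be the law of $X$. The contextual ECP of [13] is
$$
z^*_\epsilon(x)=\min_{u\in\mathcal U}\ f(u)\quad\text{s.t.}\quad \mathbb E[G_t(u,Y)\mid X=x]\ge\epsilon,\ \ t\in[T]. \tag{C-ECP}
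$$
Put $g_t=\epsilon-G_t$ and $g=(g_1,\dots,g_T)$, scaled so that $\|g\|\le1$. For any joint law $F$ of some features and $Y$, let $g^F(u;x)$ be the conditional mean of $g(u,Y)$ when those features equal $x$.

A *policy* $\pi$ assigns a distribution on $\mathcal U$ to each feature value, and $U$ denotes the decision drawn from it. Its cost is $c(\pi)=\mathbb E[f(U)]$, computed under the true feature distribution. Given a $K$-Lipschitz function $\psi:[-1,1]^T\to[0,1]$, its *violation* under $F$ is
$$
V(\pi,F)=\mathbb E_F\big[\psi\big(g^F(U;X)\big)\big].
$$

### 2.1 Examples

1. *Shortfall.* For $\psi(v)=\max\{0,v_1,\dots,v_T\}$, the violation is the average amount by which the worst conditional constraint is missed. Slack at one feature value cannot offset a deficit at another.

2. *Infeasible contexts.* For $\kappa>0$, let $\psi(v)=\min\{1,(1+\max_t v_t/\kappa)_+\}$. The violation then bounds the probability that the decision is infeasible for (C-ECP). It vanishes for policies that meet the tightened target $\epsilon+\kappa$.

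### 2.2 A Robust Problem with an Omitted Feature

Fix $\delta\in(0,1)$ and $r>0$, and let $h\in[0,\infty]$.

**Definition 1.** *Let $P'$ and $Q$ be laws of $(X,W,Y)$, where the label $W$ takes values in some finite set. The pair $(P',Q)$ is admissible if $(X,Y)$ has law $P$ under $P'$, the $X$-marginal of $Q$ satisfies $Q_X\ll\mu$, and*
$$
I_{P'}(W;Y\mid X)\le h,\qquad \mathrm{KL}(P'\|Q)\le r .
$$

The label plays the role of an omitted feature. The policy observes only $X$, whereas the constraints in $V(\pi,Q)$ are conditional on $(X,W)$. Let $R_{r,h}(\pi)$ be the supremum of $V(\pi,Q)$ over admissible pairs, and consider
$$
z^*(\delta,r,h)=\inf_\pi\ c(\pi)\quad\text{s.t.}\quad R_{r,h}(\pi)\le\delta, \tag{R-ECP}
$$
with value $+\infty$ if no policy is feasible.

We call (R-ECP) *strictly feasible* if $R_{r,h}(\pi)<\delta$ for some $\pi$. With respect to mixing policies, $c$ is affine and $R_{r,h}$ is convex. Strict feasibility therefore gives
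$$
z^*(\delta,r,h)=\inf\{c(\pi):R_{r,h}(\pi)<\delta\}=\lim_{\delta'\uparrow\delta}z^*(\delta',r,h). \tag{1}
$$

### 2.3 The Data-Driven Approximation

The data may contain $d_n\ge0$ additional features $\xi\in[0,1]^{d_n}$, and we write $\bar X=(X,\xi)$. Under the true law $P_n$ of $(\bar X,Y)$, the pair $(X,Y)$ has law $P$ and is independent of $\xi$. The coordinates of $\xi$ are uniform and pairwise independent. The decision maker does not know that $\xi$ is irrelevant.

A *method* maps $n$ i.i.d. observations $(\bar X^i,Y^i)$ to a policy $\hat\pi_n$, which may use all of $\bar X$. It may also abstain, which has cost $+\infty$ and never counts as a violation.

A *model* is a finite set $\mathcal M_n$ of maps $\tilde g(u;\bar x)\in[-1,1]^T$. Fix a countable dense set $\mathcal U^\circ\subseteq\mathcal U$. The error of the model at a law $F$ of $(\bar X,Y)$ is
$$
\tau_n(F)=\min_{\tilde g\in\mathcal M_n}\mathbb E_F\Big[\sup_{u\in\mathcal U^\circ}\|g^F(u;\bar X)-\tilde g(u;\bar X)\|\Big].
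$$
We also allow the *full model*, which contains all maps and has $\tau_n\equiv0$.

A *certificate* consists of the following objects:

- a finite set $\mathcal U_0\subseteq\mathcal U^\circ$ and an integer $k\ge1$, which determine the label set $\mathcal W=\big((k^{-1}\mathbb Z\cap[-1,1])^T\big)^{\mathcal U_0}$;
- a policy $\pi(\cdot\mid x)$ on $\mathcal U_0$ and multipliers $\lambda_u(x,w)\in\mathbb R^T$ with $\|\lambda_u(x,w)\|_1\le K$, all of which are rational-valued dyadic step functions of $x$;
- a rational number $\eta>\sup Z$, where

$$
Z(x,w,y)=\sum_{u\in\mathcal U_0}\pi(u\mid x)\Big[\psi(w_u)+\lambda_u(x,w)^\top\big(g(u,y)-w_u\big)\Big]. \tag{2}
$$

There are countably many certificates, and we fix an enumeration. For $\tilde g\in\mathcal M_n$, let $w_{\tilde g}(\bar x)\in\mathcal W$ be obtained by rounding $(\tilde g(u;\bar x))_{u\in\mathcal U_0}$ to the grid. Put $r_n=r+(\log n)/n$. Given a level $\delta_n$, our method solves, over the first $n$ certificates,
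$$
\begin{aligned}
\min\quad&\frac1n\sum_{i\in[n]}\sum_{u\in\mathcal U_0}\pi(u\mid X^i)f(u)\\
\text{s.t.}\quad&\eta-e^{-r_n}\min_{\tilde g\in\mathcal M_n}\prod_{i\in[n]}\Big(\eta-Z\big(X^i,w_{\tilde g}(\bar X^i),Y^i\big)\Big)^{1/n}+\frac{2K}{k}\le\delta_n .
\end{aligned}\tag{DDR-ECP}
$$
It returns the policy of an optimal certificate, and abstains if none is feasible. For the full model, the $i$th score in the product is replaced by $\max_w Z(X^i,w,Y^i)$.

## 3 Guarantees and Optimality of (DDR-ECP)

The following assumptions are in force throughout.

**Assumption 1.** *The set $\mathcal U\subset\mathbb R^{d_u}$ is nonempty and compact, and $f$ is continuous.*

**Assumption 2.** *We have $\|g\|\le1$, and $g(\cdot,y)$ is $L$-Lipschitz for every $y\in\mathcal Y$.*

**Assumption 3.** *The function $\psi:[-1,1]^T\to[0,1]$ is $K$-Lipschitz for the maximum norm.*

### 3.1 Main Results

Let $\mathbb P$ denote probability when the data are drawn from $P_n$. A method has *limiting cost at most* $z^*$ if $\mathbb P\{c(\hat\pi_n)>z\}\to0$ for every $z>z^*$. It has *limiting cost at least* $z^*$ if $\mathbb P\{c(\hat\pi_n)\le z\}\to0$ for every $z<z^*$.

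**Theorem 1.** *Let $\delta_n\to\delta$ and $\limsup_n n^{-1}\log|\mathcal M_n|\le h$, with $h=\infty$ for the full model. Then (DDR-ECP) has the following properties.*

*(i) For every $n$ and every law $F$ of $(\bar X,Y)$,*
$$
F^n\big\{V(\hat\pi_n,F)>\delta_n+2K\tau_n(F)\big\}\le e^{-nr}.
$$

*(ii) For every $P$ for which (R-ECP) is strictly feasible, the limiting cost is at most $z^*(\delta,r,h)$.*

The next result shows that this cost is optimal for a guarantee that involves no smoothness. Let $H$ be a law on $[0,1]^{d_x}\times[0,1]\times\mathcal Y$. Define $\mathcal F_n(H)$ as the set of laws under which, for some $j\in[d_n]$, the triple $(X,\xi_j,Y)$ has law $H$ and the conditional law of $Y$ given $\bar X$ depends only on $(X,\xi_j)$. If $d_n=0$, the set contains only the $(X,Y)$-marginal of $H$.

**Definition 2.** *A method is reliable if, for every $H$,*
$$
\limsup_{n\to\infty}\frac1n\log\sup_{F\in\mathcal F_n(H)}F^n\{V(\hat\pi_n,F)>\delta\}\le-r .
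$$

When $d_n=0$, this asks for the exponent $r$ at each fixed distribution, as in [17]. When $d_n\geq1$, the guarantee must also hold whichever additional feature turns out to be relevant.

**Theorem 2.** *Suppose that $n^{-1}\log(1+d_n)\to h\in[0,\infty]$.*

*(i) If $h>0$, or if $\mu$ is atomless, every reliable method has limiting cost at least $z^*(\delta,r,h)$.*

*(ii) For each $\delta'\in(0,\delta)$, there is a reliable method whose limiting cost is at most $z^*(\delta',r,h)$ for every $P$.*

By (1), the best limiting cost of reliable methods is exactly $z^*(\delta,r,h)$, as an infimum, under strict feasibility and the condition in (i).

The regime $0<h<\infty$ does not require exponentially many measurements. The fractional parts of the nonempty subset sums of $d$ independent uniform variables are uniform and pairwise independent. They give $h=\lim(d/n)\log2$.

We now turn to the Lipschitz assumption of [13]. Let $\mathcal L_n$ be the set of laws $F$ for which some version of $g^F(u;\cdot)$ is $N$-Lipschitz in the maximum norm, for all $u$. The feature distribution is unrestricted. We call a method *$N$-safe* if $F^n\{V(\hat\pi_n,F)>\delta\}\le e^{-nr}$ for all $n$ and all $F\in\mathcal L_n$.

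**Theorem 3.** *Suppose that the coordinates of $\xi$ are independent under $P_n$.*

*(i) If $d_n=o(\log n)$, some $N$-safe method has limiting cost at most $z^*(\delta,r,0)$ whenever that problem is strictly feasible.*

*(ii) If $d_n\ge5\log_2n$ and $N\ge16$, every $N$-safe method has limiting cost at least $z^*(\delta,r,\infty)$.*

Under strict feasibility, the full model attains the cost in (ii), and its guarantee covers all distributions. In that regime the Lipschitz assumption cannot lower the limiting cost at all.

For the shortfall, the robust constraint has an explicit form. Let $\mathcal W$ be finite and let $Z(x,w,y)$ be bounded. Put $b=\sup\{\mathbb E_Q[Z]:Q_X\ll\mu\}$. For $\eta>b$ and $s>0$, let
$$
\Phi(\eta,s)=\mathbb E\Big[\max_{q\in\Delta(\mathcal W)}\mathbb E\Big[\log\sum_{w}q_w\big(\eta-Z(X,w,Y)\big)^{-s}\,\Big|\,X\Big]\Big],
$$
and define
$$
B(Z)=\begin{cases}\displaystyle\inf_{\eta>b,\ s>0}\Big\{\eta-\exp\Big(-r-\frac{h+\Phi(\eta,s)}{s}\Big)\Big\},&h<\log|\mathcal W|,\\[3mm]
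\displaystyle\inf_{\eta>b}\Big\{\eta-e^{-r}\exp\mathbb E\Big[\log\big(\eta-\max_wZ(X,w,Y)\big)\Big]\Big\},&h\ge\log|\mathcal W|.\end{cases} \tag{3}
$$

**Proposition 1.** *Let $\psi$ be the shortfall, and set $g_0=0$. For a deterministic policy $\pi$, we have $R_{r,h}(\pi)=B(Z)$ with $\mathcal W=\{0,\dots,T\}$ and $Z(x,t,y)=g_t(\pi(x),y)$. If $\mathcal U$ and $f$ are convex and each $G_t(\cdot,y)$ is concave, then deterministic policies suffice in (R-ECP), and the problem over these policies is convex.*

For $h\ge\log(T+1)$, the constraint is thus the KL-robust version of
$$
\mathbb E\Big[\max_{t\in[T]}\big(\epsilon-G_t(\pi(X),Y)\big)_+\Big]\le\delta,
$$
which is a joint integrated chance constraint [10].

**Proposition 2.** *Let $\psi$ be the shortfall, and let $\kappa>0$. Suppose that (C-ECP) with target $\epsilon+\kappa$ is feasible for $\mu$-almost every $x$. If $r+h\le\delta\kappa/(1+\kappa)$, then (R-ECP) is strictly feasible and $z^*(\delta,r,h)\le\mathbb E[z^*_{\epsilon+\kappa}(X)]$.*

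For a Lipschitz model in any fixed dimension, Theorem 3(i) therefore provides the exponent $\delta\kappa/(1+\kappa)$ at no more than the limiting cost of a margin $\kappa$. This exponent does not depend on $d_x$, $d_u$, or $T$.

**Remark 1.** The uniform kNN guarantee of [13] has no positive exponent when $k_n=o(n)$. Take $\mathcal U=[0,1]$, $G(u,y)=u-y$, and $\epsilon=0$, with $Y\in\{0,1\}$ a fair coin independent of $X$. With probability $2^{-k_n}$, all neighbors of a given $x$ have $Y=0$. The kNN problem with target $\alpha\in(0,1/2)$ then accepts the infeasible decision $u=\alpha$.

### 3.2 Proofs

We use the following minimax theorem of Fan [7].

**Fact 1.** *Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $\Theta$ be a family of continuous convex functions on $A$. Suppose that every convex combination of two members of $\Theta$ is bounded above by a member of $\Theta$. Then $\min_{a\in A}\sup_{\theta\in\Theta}\theta(a)=\sup_{\theta\in\Theta}\min_{a\in A}\theta(a)$.*

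The admissible pairs with a given label set form a convex set. Indeed, KL divergence is jointly convex, and $I_{P'}(W;Y\mid X)$ is convex in $P'$ when $P$ is fixed.

**Lemma 1.** *The supremum of $\mathbb E_Q[Z]$ over admissible pairs with labels in $\mathcal W$ equals $B(Z)$.*

*Proof.* We have $Z\le b$ almost surely under every $Q$ with $Q_X\ll\mu$, since otherwise we could condition on $\{Z>b\}$. Put
$$
\Psi(\eta,P')=\eta-e^{-r}\exp\mathbb E_{P'}[\log(\eta-Z)].
$$

We first claim that, for fixed $P'$, the supremum over $Q$ equals $\inf_{\eta>b}\Psi(\eta,P')$. The upper bound follows from the Donsker–Varadhan inequality
$$
\mathbb E_{P'}[\log(\eta-Z)]\le\mathrm{KL}(P'\|Q)+\log\mathbb E_Q[\eta-Z].
$$
For the lower bound, let $Q_\eta$ have density proportional to $1/(\eta-Z)$ with respect to $P'$. The function $D_\eta=\mathrm{KL}(P'\|Q_\eta)$ is continuous, tends to zero as $\eta\to\infty$, and satisfies
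$$
\mathbb E_{Q_\eta}[\eta-Z]=e^{-D_\eta}\exp\mathbb E_{P'}[\log(\eta-Z)].
$$
If $D_\eta=r$ for some $\eta$, the claim follows. Otherwise $D_\eta<r$ for all $\eta>b$. In that case take $Q=\theta Q_\eta+(1-\theta)Q^\circ$, where $\theta=e^{D_\eta-r}$ and $Q^\circ_X\ll\mu$. Then $\mathrm{KL}(P'\|Q)\le r$ and
$$
\mathbb E_Q[Z]\ge\Psi(\eta,P')-(\eta-\mathbb E_{Q^\circ}[Z]).
$$
The last term can be made arbitrarily small, which proves the claim.

The function $\Psi$ is convex in $\eta$ and concave in $P'$. It tends to infinity with $\eta$, uniformly in $P'$, and $\Psi(\eta+\zeta,P')\le\Psi(\eta,P')+\zeta$ for $\zeta>0$. With an error of at most $\zeta$, we may thus restrict $\eta$ to a compact subinterval of $(b,\infty)$. By Fact 1, the required supremum is $\inf_{\eta>b}\{\eta-e^{-r+A_\eta(h)}\}$, where
$$
A_\eta(h)=\inf\big\{\mathbb E_{P'}[\log(\eta-Z)]:I_{P'}(W;Y\mid X)\le h\big\}.
$$

If $h\ge\log|\mathcal W|$, the information constraint is void, and we obtain the second line of (3).

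In general, $I_{P'}(W;Y\mid X)$ is the minimum of $\mathbb E[\mathrm{KL}(P'(\cdot\mid X,Y)\|q(X))]$ over maps $q$ into $\Delta(\mathcal W)$. Minimizing first over $P'$ with the Gibbs variational formula, and then over $q$, gives
$$
\inf_{P'}\big\{s\,\mathbb E_{P'}[\log(\eta-Z)]+I_{P'}(W;Y\mid X)\big\}=-\Phi(\eta,s).
$$
The function $A_\eta$ is finite, convex, and nonincreasing. It is continuous at zero by Pinsker's inequality, applied to $P'$ and $P(dx,dy)P'(w\mid x)$. Lagrangian duality therefore yields $A_\eta(h)=\sup_{s>0}\{-(h+\Phi(\eta,s))/s\}$, which gives the first line of (3). □

*Proof of Theorem 1.* (i) Fix $F$, and let $\tilde g$ attain $\tau_n(F)$. For a given certificate, let $Z^i=Z(X^i,w_{\tilde g}(\bar X^i),Y^i)$. Since
$$
\psi(v)\le\psi(w_u)+\lambda_u^\top(v-w_u)+2K\|v-w_u\|,
$$
we have $V(\pi,F)\le\mathbb E_F[Z^1]+2K/k+2K\tau_n(F)$.

The product $\prod_i(\eta-Z^i)/(\eta-\mathbb E_F[Z^1])$ is positive and has mean one. By Markov's inequality, outside an event of probability $e^{-nr_n}=e^{-nr}/n$,
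$$
\mathbb E_F[Z^1]\le\eta-e^{-r_n}\prod_i(\eta-Z^i)^{1/n}.
$$
A union bound over the $n$ certificates proves (i).

(ii) By (1), it suffices to compare with a policy $\pi$ such that $R_{r,h}(\pi)<\delta$. Round its decisions to a fine finite set $\mathcal U_0\subseteq\mathcal U^\circ$. This changes its cost arbitrarily little, and changes $R_{r,h}$ by at most $KL$ times the mesh. We may thus assume that $\pi$ is supported on $\mathcal U_0$, and choose $k$ with $R_{r,h}(\pi)+2K/k<\delta$.

*Choice of multipliers.* For now, allow all measurable $\lambda$ with $\|\lambda_u\|_1\le K$. These form a weak-star compact convex subset of a finite product of copies of $L^\infty(\mu)$. For an admissible pair with labels in $\mathcal W$, the map $\lambda\mapsto\mathbb E_Q[Z]$ is affine, and it is continuous because $Q_X\ll\mu$. Its minimum is
$$
\mathbb E_Q\Big[\sum_u\pi(u\mid X)\big(\psi(W_u)-K\|g^Q(u;X,W)-W_u\|\big)\Big]\le V(\pi,Q)\le R_{r,h}(\pi).
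$$
Fact 1 and Lemma 1 give a single $\lambda$ with $B(Z)\le R_{r,h}(\pi)$. Choose a rational $\eta>b$, and $s$ if needed, so that the expression in (3) is less than $\delta-2K/k$.

The score (2) depends on $x$ only through the finite-dimensional vector $p(x)=(\pi(\cdot\mid x),\lambda(x,\cdot))$. It is Lipschitz in this vector, uniformly in $(w,y)$. At every point $p^\circ$ of the essential range of $p(X)$, the score is at most $b$ for all $(w,y)$. To see this, fix $(w,y)$ and condition $\mu$ on $p(X)$ being close to $p^\circ$ in the definition of $b$.

*Control of the whole model.* Suppose that $h<\log|\mathcal W|$. Let $q(x)$ be a measurable maximizer in the definition of $\Phi(\eta,s)$, and put
$$
\Lambda(x,y)=\sum_wq_w(x)\big(\eta-Z(x,w,y)\big)^{-s}.
$$
The directional derivative at $q(x)$ toward each vertex of the simplex is nonpositive. Hence
$$
\mathbb E\big[(\eta-Z(X,w,Y))^{-s}/\Lambda(X,Y)\,\big|\,\bar X\big]\le1\qquad\text{for all }w,
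$$
where we used the independence of $\xi$.

For each $\tilde g$, the product $\prod_i(\eta-Z^i)^{-s}/\Lambda(X^i,Y^i)$ thus has mean at most one. With probability at least $1-1/n$, all these products are at most $n|\mathcal M_n|$. Since $\mathbb E[\log\Lambda]=\Phi(\eta,s)$, the law of large numbers gives
$$
\min_{\tilde g\in\mathcal M_n}\frac1n\sum_i\log(\eta-Z^i)\ge-\frac{h+\Phi(\eta,s)}s-o_{\mathbb P}(1).
$$
If $h\ge\log|\mathcal W|$, we instead use $Z^i\le\max_wZ(X^i,w,Y^i)$ and the law of large numbers. In both cases, the constraint of (DDR-ECP) holds with a fixed positive slack, with probability tending to one.

*Passage to a certificate.* Approximate $p$ in $L^1(\mu)$ by a dyadic step function with values in its essential range. Perturb these values to admissible rational ones, and call the result $p'$. We can ensure that the new score is at most $(b+\eta)/2$ everywhere.

Each $\log(\eta-Z^i)$ then changes by at most $C\|p(X^i)-p'(X^i)\|$, where $C$ depends on neither the label nor $p'$. A close enough approximation is therefore a certificate that is feasible with probability tending to one, and its cost is arbitrarily close to $c(\pi)$. It is eventually among the first $n$ certificates. By Hoeffding's inequality, the empirical costs of these $n$ certificates are uniformly within $o_{\mathbb P}(1)$ of their true costs. This proves (ii). □

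The lower bounds start from one pair that defeats every cheap policy.

**Lemma 2.** *Let $z<z^*(\delta,r,h)$. There are $\zeta>0$ and an admissible pair $(P',Q)$ such that $V(\pi,Q)\ge\delta+3\zeta$ for every policy $\pi$ of $X$ with $c(\pi)\le z$. The pair can be chosen so that $P'(w\mid x,y)$ is bounded away from zero, $\mathrm{KL}(P'\|Q)<r$, and, if $h>0$, $I_{P'}(W;Y\mid X)<h$.*

*Proof.* Identify policies that agree $\mu$-almost everywhere. They form a convex set that is weak-star compact in the dual of $L^1(\mu;C(\mathcal U))$; this is the compactness theorem for relaxed controls [19]. The maps $c$ and $V(\cdot,Q)$ are affine and continuous on this set.

Hence $\mathcal K=\{\pi:c(\pi)\le z\}$ is compact and convex. If it is empty, take a constant label and $P'=Q=P$. Otherwise the lower semicontinuous function $R_{r,h}$ has a minimum on $\mathcal K$, and this minimum exceeds $\delta$.

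Mixing two admissible pairs with disjoint label sets gives an admissible pair, whose violation is the corresponding convex combination. By Fact 1, some single pair satisfies $\min_{\mathcal K}V(\cdot,Q)>\delta$.

Now mix both $P'$ and $Q$, with a small weight $a$, with the product of $P$ and the uniform law on their label set. By convexity, the divergence is then at most $(1-a)r$, and the information is at most $1-a$ times its previous value.

At a given $(x,w)$, let $m_1$ and $m_2$ be the densities of the old and new components of $Q$. The conditional mean of $g$ moves by at most $2m_2/(m_1+m_2)$. The new violation is therefore at least $(1-a)V(\pi,Q)-2Ka$ for every $\pi$. A small enough $a$ completes the proof. □

*Proof of Theorem 2.* (i) Fix $z<z^*(\delta,r,h)$ and take the pair from Lemma 2. Write
$$
I=I_{P'}(W;Y\mid X),\qquad D=\mathrm{KL}(P'\|Q),\qquad p_w(x)=P'(w\mid x).
$$
Let $\varphi_w(x)$ be the density of the $(X,W)$-marginal of $Q$ with respect to that of $P'$. It exists and is $\mu$-integrable, because $Q_X\ll\mu$ and $p_w$ is bounded away from zero.

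Put $P^\circ(dx,w,dy)=p_w(x)P(dx,dy)$. Let $\iota=dP'/dP^\circ$, which is bounded and bounded away from zero. Let $\varrho$ be the density of the absolutely continuous part of $Q$ with respect to $P^\circ$. Then $dP'/dQ=\iota/\varrho$ holds $P'$-almost surely, so
$$
\mathbb E_{P'}[\log\iota]=I,\qquad\mathbb E_{P'}[\log\varrho]=I-D, \tag{4}
$$
and both logarithms are integrable. Choose a map $\omega(x,v)$ such that $\omega(x,v)$ has law $(p_w(x))_w$ when $v$ is uniform on $[0,1]$.

Suppose first that $h>0$. Choose $\beta>0$ with $I+2\beta<h$ and $D+3\beta<r$. Put $J=\lceil e^{n(I+2\beta)}\rceil$, so that $J\le d_n$ for large $n$.

For $j\in[J]$, write $\omega_j=\omega(x,\xi_j)$. Define $F_j$ by reweighting the true feature distribution by $\varphi_{\omega_j}(x)$ and drawing $Y$ from $Q(\cdot\mid x,\omega_j)$. These are probability laws, and they all lie in $\mathcal F_n(H)$ for one $H$ that does not depend on $n$. As measures, they satisfy
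$$
F_j\ge\varrho(x,\omega_j,y)\,P_n. \tag{5}
$$

*Step 1: A cheap policy is safe for only a few alternatives.* Let $\pi$ be any policy of $\bar X$ with $c(\pi)\le z$, and put
$$
\ell_w(\bar x)=\int\psi\big(g^Q(u;x,w)\big)\,\pi(du\mid\bar x)\in[0,1].
$$
Then $V(\pi,F_j)=\mathbb E[\varphi_{\omega_j}\ell_{\omega_j}]$. Averaging $\pi$ over $\xi$ gives a policy of $X$ with the same cost, so Lemma 2 yields
$$
\mathbb E\Big[\sum_wp_w\varphi_w\ell_w\Big]\ge\delta+3\zeta. \tag{6}
$$
For a set $A$ of $J_0$ indices, let $\hat p_w$ be the fraction of $j\in A$ with $\omega_j=w$. Then
$$
\frac1{J_0}\sum_{j\in A}\mathbb E[\varphi_{\omega_j}\ell_{\omega_j}]\ge\delta+3\zeta-\Delta_A,\qquad\Delta_A=\mathbb E\Big[\sum_w\varphi_w|\hat p_w-p_w|\Big]. \tag{7}
$$
Pairwise independence gives $\Delta_A\le J_0^{-1/2}\sum_w\mathbb E[\varphi_w]$. Fix $J_0$ so that this bound is at most $\zeta/2$. Among any $J_0$ alternatives, one then satisfies $V(\pi,F_j)>\delta$.

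*Step 2: Many alternatives fit the data.* Call $j$ *plausible* if
$$
\prod_{i\in[n]}\varrho\big(X^i,\omega(X^i,\xi^i_j),Y^i\big)\ge e^{n(I-D-\beta)}.
$$
Conditionally on $(X^i,Y^i)_{i\in[n]}$, these events are pairwise independent and have a common probability $\theta_n$. Changing the law of the labels from $P^\circ$ to $P'$ gives
$$
\theta_n\ge e^{-n(I+\beta)}\,(P')^n\Big\{\prod_i\iota\le e^{n(I+\beta)},\ \prod_i\varrho\ge e^{n(I-D-\beta)}\ \Big|\ (X^i,Y^i)_{i\in[n]}\Big\}.
$$
By (4) and the law of large numbers, the conditional probability on the right tends to one in probability. Thus $J\theta_n\ge e^{n\beta}/2$ with probability tending to one. Let $E_n$ be the event that at least $J_0$ indices are plausible. Chebyshev's inequality gives $\mathbb P(E_n)\to1$.

*Step 3: Change of measure.* On $E_n\cap\{c(\hat\pi_n)\le z\}$, Step 1 gives a plausible $j$ with $V(\hat\pi_n,F_j)>\delta$. By (5),
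$$
e^{n(I-D-\beta)}\,\mathbb P\big(E_n\cap\{c(\hat\pi_n)\le z\}\big)\le\sum_{j\in[J]}F_j^n\{V(\hat\pi_n,F_j)>\delta\}\le Je^{-nr+o(n)}.
$$
The probability on the left is thus at most $e^{-n(r-D-3\beta)+o(n)}$. This proves (i) for $h>0$.

Suppose now that $h=0$, so that $P'=P^\circ$, and that $\mu$ is atomless. Keep $J_0$ as above, and let $A=[J_0]$. Partition the range of $X$ into $M$ sets of $\mu$-measure $1/M$. In the definition of $\omega_j$, replace $\xi_j$ by a function of $x$ that is constant on these sets. Draw all the values of these $J_0$ functions independently and uniformly. Define $F_j$ as before, after dividing by its total mass $N_j=\mathbb E[\varphi_{\omega_j}]$.

As functions of the drawn values, the quantities $N_j$, $\Delta_A$, and $\mathbb E[\log\varrho(X,\omega_j,Y)]$ have means $1$, at most $\zeta/2$, and $-D$, respectively. Each is a sum of $M$ independent terms. Each term is bounded in absolute value by the integral of a fixed integrable function over one set of the partition. The variances therefore vanish as $M\to\infty$.

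Given $r'\in(D,r)$, we can thus fix $M$ and a realization such that, for all $j\in A$,
$$
N_j\le1+\zeta,\qquad\Delta_A\le\zeta,\qquad\mathbb E[\log\varrho(X,\omega_j,Y)]-\log N_j>-r'.
$$
By (7), each policy of cost at most $z$ satisfies $V(\pi,F_j)\ge(\delta+2\zeta)/(1+\zeta)>\delta$ for some $j\in A$. By the law of large numbers, all $J_0$ products $\prod_i(\varrho/N_j)$ exceed $e^{-nr'}$ with probability tending to one.

Each $F_j$ lies in $\mathcal F_n(H_j)$ for a fixed law $H_j$. The argument of Step 3 now gives
$$
\mathbb P\{c(\hat\pi_n)\le z\}\le o(1)+J_0e^{-n(r-r')+o(n)}\to0 .
$$

(ii) Let $\mathcal M_n$ consist of all maps that depend only on $(u,x,\xi_j)$ for some $j$, are constant on dyadic cubes of side $2^{-l_n}$, and take values in the grid of mesh $2^{-l_n}$. Omit $\xi_j$ if $d_n=0$. If $l_n\to\infty$ slowly enough, then $\log|\mathcal M_n|\le\log(1+d_n)+o(n)$.

For each $H$, the map $g^H$ is Lipschitz in $u$, and dyadic step functions of $(x,\xi_j)$ are dense in $L^1$. Hence $\sup_{F\in\mathcal F_n(H)}\tau_n(F)\to0$. Apply Theorem 1 with a constant level $\delta''\in(\delta',\delta)$. Its part (i) gives reliability. If $z^*(\delta',r,h)$ is finite, the problem at level $\delta''$ is strictly feasible, and its part (ii) gives the cost bound. □

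*Proof of Theorem 3.* (i) For fixed $\tau>0$, partition the range of $(u,\bar x)$ into boxes on which every $g^F$ with $F\in\mathcal L_n$ varies by at most $\tau/2$. This requires at most $C_\tau^{1+d_n}=n^{o(1)}$ boxes. The maps that are constant on boxes, with values in a grid of mesh $\tau/2$, form a model with error at most $\tau$ and log-cardinality $n^{o(1)}$. Let $\tau$ tend to zero slowly enough that the log-cardinality remains $o(n)$, and apply Theorem 1 with $\delta_n=\delta-2K\tau$.

(ii) Fix $z<z^*(\delta,r,\infty)$ and take the pair from Lemma 2. Let $M=n^2$. Draw independent atoms $(x^a,w^a,\xi^a)$, $a\in[M]$, where $(x^a,w^a)$ follows $Q$ and $\xi^a$ is independent and uniform. Define a random law $F$ by choosing $a$ uniformly, setting $\bar X=(x^a,\xi^a)$, and drawing $Y$ from $Q(\cdot\mid x^a,w^a)$.

Call a collection of atoms *separated* if its $\xi$-parts are at mutual distances greater than $1/4$. If all the atoms are separated, then $F\in\mathcal L_n$. Indeed, fix any law $Q_0$ on $\mathcal Y$. At distance $t<1/8$ from $(x^a,\xi^a)$, define the conditional law of $Y$ as
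$$
(1-8t)\,Q(\cdot\mid x^a,w^a)+8t\,Q_0,
$$
and use $Q_0$ elsewhere. Since $\|g\|\le1$, the resulting conditional means are $16$-Lipschitz.

Draw $F$, and then draw $n$ observations from it. With probability at least $1/2$, the sampled indices are distinct. Given such indices, the data are i.i.d. from the law $\bar Q$, the product of $Q_{XY}$ and the uniform law of $\xi$. The remaining $M-n$ atoms are independent of the data.

Let $E_n$ be the event that the observed $\xi$-parts are separated and $c(\hat\pi_n)\le z$. Condition on data in $E_n$. The remaining atoms destroy separation with probability at most $M^22^{-d_n}\le1/n$. If they do not, then
$$
V(\hat\pi_n,F)\ge\frac1M\sum_{a\text{ not sampled}}\ell_{w^a}(x^a,\xi^a),
$$
where $\ell$ is defined from $\hat\pi_n$ as in Step 1 above. Given the data, the summands are i.i.d., lie in $[0,1]$, and have mean at least $\delta+3\zeta$ by (6). By Chebyshev's inequality, the right side exceeds $\delta$ with probability $1-o(1)$, uniformly over the data. For an $N$-safe method and large $n$, it follows that
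$$
\bar Q^n(E_n)\le4e^{-nr}.
$$

By data processing, $\mathrm{KL}(P\|Q_{XY})<r'$ for some $r'<r$. The law of large numbers for the log-likelihood ratio gives $\bar Q^n(E_n)\ge e^{-nr'}(\mathbb P(E_n)-o(1))$. Thus $\mathbb P(E_n)\to0$. The observed $\xi$-parts are separated with probability tending to one, so $\mathbb P\{c(\hat\pi_n)\le z\}\to0$. □

*Proof of Proposition 1.* Given an admissible pair, replace $W$ under both laws by an index $t(X,W)\in\{0,\dots,T\}$ that maximizes $g_t^Q(\pi(X);X,W)$. The new pair is admissible by data processing, and the mean of $Z$ under its second law is $V(\pi,Q)$. Conversely, $\mathbb E_Q[Z]\le V(\pi,Q)$ for every pair with labels in $\{0,\dots,T\}$. Lemma 1 now gives the formula.

Under the convexity assumptions, $u\mapsto\psi(g^Q(u;x,w))$ is convex. Hence $R_{r,h}$ is convex on deterministic policies. By Jensen's inequality, replacing a randomized decision by its mean increases neither the cost nor the violation. □

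*Proof of Proposition 2.* Let $\pi$ be a measurable optimal policy for the target $\epsilon+\kappa$, and put $\eta=1+1/\kappa$. Since $(1-a)^{-1}=1+a+a^2/(1-a)$, for each $t\in[T]$ we have
$$
\mathbb E\Big[\big(1-g_t(\pi(X),Y)/\eta\big)^{-1}\,\Big|\,X\Big]\le1-\frac\kappa\eta+\frac1{\eta(\eta-1)}=1 .
$$
The expectation also equals one for $t=0$. Jensen's inequality gives $\Phi(\eta,1)\le-\log\eta$. Assumption 2 forces $\kappa\le1$, so $h<1/2<\log(T+1)$, and the first line of (3) applies. By Proposition 1,
$$
R_{r,h}(\pi)\le\eta\big(1-e^{-r-h}\big)<\eta(r+h)\le\delta. \qquad\square
$$

## 4 A Portfolio Example

We consider a two-asset version of the portfolio problem in [13]. A fraction $u\in[0,1]$ is invested in a risky asset, and the rest earns zero. The risky return equals $1/2$ with probability $3/4$ and $-1/2$ otherwise, independently of a uniform feature $X$. We minimize $u^2$, which is proportional to the variance, subject to $\mathbb E[uY\mid X]\ge0.1$. The optimal decision is $u=0.4$. We measure violation by the shortfall and take $\delta<0.05$.

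*Small complexity.* For $0<\kappa\le0.15$, the decision $0.4+4\kappa$ has margin $\kappa$. Proposition 2 gives
$$
z^*(\delta,r,h)\le(0.4+4\kappa)^2\qquad\text{whenever }r+h\le\frac{\delta\kappa}{1+\kappa}.
$$
In particular, if $r+h\le\delta/8$, some reliable method returns a portfolio with probability tending to one.

*Large complexity.* The entropy of $Y$ is less than $0.57$. Let $W$ reveal $Y$ with probability $\theta=\min\{1,h/0.57\}$ and be blank otherwise, and take $Q=P'$. This pair is admissible. For every $u\in[0,1]$,
$$
\mathbb E[(0.1-uY)_+]=\tfrac14\big(0.1+\tfrac u2\big)+\tfrac34\big(0.1-\tfrac u2\big)_+\ge0.05 .
$$
Every policy thus has $R_{r,h}(\pi)\ge0.05\,\theta$, and (R-ECP) is infeasible when $h\ge12\delta$. By Theorem 2, every reliable method must then abstain with probability tending to one. The same holds for every $N$-safe method in the regime of Theorem 3(ii). This happens although the true problem is strictly feasible and none of the features affects the return.

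## 5 Conclusions

We identified the limiting cost of exponential guarantees on the average conditional violation in bounded contextual ECPs. In the three settings where we proved matching bounds, and under strict feasibility, this cost is the value of one robust problem. The required exponent enters that problem as a KL radius, and the complexity of the model enters as the information carried by an omitted feature. Irrelevant features therefore impose a cost that no choice of learning method can remove, as long as the guarantee must cover the possibility that they matter.

Two questions remain open. Our method enumerates certificates, and we make no claim about its running time or the speed at which its cost converges; Proposition 1 may lead to efficient methods for convex programs. For Lipschitz models with fewer than $5\log_2n$ additional features, we have not determined the exact cost.
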